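# A Bohr Set Criterion for the Weights in the Viscosity Proximal Point Algorithm for Countably Many Accretive Operators and Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weights $w_{n,i}$ in the algorithm
$$x_{n+1}=a_nf(x_n)+(1-a_n)\sum_i w_{n,i}S_nJ^{A_i}_{r_n}x_n+e_n$$
in uniformly convex and uniformly smooth Banach spaces. Call the weights regular if the algorithm converges strongly to the expected solution for all admissible data and all sequences $\{a_n\}$ satisfying Wittmann's conditions. We prove that the weights are regular if every operator receives a definite amount of weight, with bounded gaps, along every Bohr set of integers. This condition is also necessary in infinite-dimensional Hilbert spaces, in $L_p[0,1]$, and in $\ell_p$ when $p$ is an even integer. For all other $p\in(1,\infty)$, the exact condition in $\ell_p$ is obtained by replacing Bohr sets with arithmetic progressions. We also find a sharp density threshold $1/d$ in dimension $d$, and an exact criterion for stationary ergodic weights when $a_n=1/(\lambda n+1)$.

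**Keywords:** proximal point algorithm; accretive operator; nonexpansive mapping; Bohr set; nonlinear ergodic theorem.

**AMS Subject Classification:** 47H09; 47H06; 47J25; 43A60.

## 1 Introduction

The proximal point algorithm of Martinet [14] and Rockafellar [21] approximates a zero of a monotone operator $A$ by iterating the resolvents $J_r^A=(I+rA)^{-1}$. In general it converges only weakly. Strong convergence is obtained by adding an anchor, as in Halpern [11] and Wittmann [24], or a contraction $f$, as in Moudafi [16] and Xu [26]. Eslamian [9] applied this idea to a weighted mean of finitely many resolvents.

In 2016, Promluang, Sitthithakerngkiet and Kumam [18] passed to countably many operators $A_i$ and composed each resolvent with a nonexpansive mapping $S_n$. Writing their coefficients as $\alpha_{n,0}=a_n$ and $\alpha_{n,i}=(1-a_n)w_{n,i}$, their algorithm is
$$x_{n+1}=a_nf(x_n)+(1-a_n)\sum_i w_{n,i}S_nJ_{r_n}^{A_i}x_n+e_n,\qquad n\ge1. \tag{1.1}$$
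They impose Wittmann's conditions
$$a_n\in(0,1),\qquad a_n\to0,\qquad \sum_n a_n=\infty,\qquad \sum_n|a_{n+1}-a_n|<\infty, \tag{a}$$
and require each column $\{w_{n,i}\}_n$ to have a positive limit. They also compare several weights numerically.

In this paper we ask exactly which weights make (1.1) converge. For projection algorithms the familiar requirement is intermittent control: each operator is used with bounded gaps [4]. This is not enough for (1.1). The mappings $S_n$ need not be averaged, so they may rotate the iterates without damping. An operator may then be consulted only at those phases of the rotation at which it has nothing to correct.

For $B\subset\mathbb Z$, we say that the weights are *active along $B$* if for each $i$ there is an $L$ such that
$$\liminf_{n\to\infty}\sum_{k\in B,\ n\le k<n+L}w_{k,i}>0. \tag{1.2}$$
We prove that activity along every Bohr set gives strong convergence in every uniformly convex and uniformly smooth space. If convergence is required for all admissible data and all $\{a_n\}$ satisfying (a), this condition is also necessary whenever the space contains all finite-dimensional Euclidean spaces isometrically. In $\ell_p$, with $p$ not an even integer, the exact condition is activity along every arithmetic progression.

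For example, let $\theta$ be irrational and evaluate just one resolvent per step. Selecting it by the fractional part of $n^2\theta$ works in all these spaces. Selecting it by the fractional part of $n\theta$ works in $\ell_p$ if and only if $p$ is not an even integer.

Earlier theorems on anchored iterations with varying mappings use summable variation of the mappings [2], a cyclic order together with a condition on the fixed points of the compositions [3], or strong nonexpansiveness [1]. None of these is available in (1.1) for general weights. Weight-dependent rates for a related scheme built on $W$-mappings are studied in [27]. We know of no earlier necessary and sufficient condition on the weights in (1.1).

Our proof uses the Banach limit method of Shioji and Takahashi [23] and the nonlinear ergodic theorem of Bruck [7] and Reich [19]. The role of the Bohr compactification in linear ergodic theorems along subsequences goes back to Blum and Eisenberg [5]. Weak almost periodicity of nonlinear orbits was studied by Ruess and Summers [22]. Lemma 8(ii) below is an infinite-dimensional relative of the periodicity theorem of Lemmens and van Gaans [12].

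## 2 Preliminaries

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space, $C\subset E$ is nonempty, closed and convex, and $1<p<\infty$. The normalized duality mapping $j$ is uniformly continuous on bounded sets, and
$$\|x\|^2+2\langle y,j(x)\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle. \tag{2.1}$$

An operator $A\subset E\times E$ is *accretive* if $\langle u-v,j(x-y)\rangle\ge0$ for $u\in Ax$ and $v\in Ay$. It is *$\beta$-inverse strongly accretive* if this pairing is at least $\beta\|u-v\|^2$. Suppose that $A$ is accretive and
$$D(A)\subset C\subset R(I+rA)\quad\text{for all }r>0. \tag{2.2}$$
Then $J_r^A:C\to C$ is nonexpansive and $\operatorname{Fix}(J_r^A)=A^{-1}(0)$.

**Lemma 1.** *Let $A$ be accretive and satisfy (2.2), and let $x\in C$.*

(i) *$\|x-J_r^Ax\|\le2\|x-J_s^Ax\|$ for $0<r\le s$.*

(ii) *For each $M>0$ there is a continuous, convex, strictly increasing function $g$ with $g(0)=0$, depending only on $E$ and $M$, such that*
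$$\|J_r^Ax-q\|^2\le\|x-q\|^2-g(\|x-J_r^Ax\|)$$
*whenever $q\in A^{-1}(0)$ and $\|x-q\|\le M$.*

*Proof.* The identity $J_s^Ax=J_r^A(\frac rsx+(1-\frac rs)J_s^Ax)$ gives $\|J_s^Ax-J_r^Ax\|\le\|x-J_s^Ax\|$, which proves (i). Accretivity gives $\|J_r^Ax-q\|\le\|\frac12(x+J_r^Ax)-q\|$. Applying Xu's uniform convexity inequality [25, Theorem 2] to this midpoint proves (ii). $\square$

**Lemma 2.** (i) [6] *If countably many nonexpansive self-mappings of $C$ have a common fixed point, then the fixed points of any convex combination of them with positive coefficients are exactly their common fixed points.*

(ii) [20] *Let $T:C\to C$ be nonexpansive with a fixed point, let $u\in C$, and let $z_t=tu+(1-t)Tz_t$. Then $z_t\to Qu$ as $t\to0^+$, where $Q$ is the unique sunny nonexpansive retraction of $C$ onto $\operatorname{Fix}(T)$.*

**Lemma 3.** [7, 19] *Let $S:C\to C$ be nonexpansive with a fixed point. For every $x\in C$, the means $\frac1N\sum_{k=0}^{N-1}S^{m+k}x$ converge weakly, uniformly in $m\geq 0$, to a point $Rx\in\operatorname{Fix}(S)$.*

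By weak lower semicontinuity of the norm, $R$ is a nonexpansive retraction onto $\operatorname{Fix}(S)$.

**Lemma 4.** [8] *If the translates of $h\in\ell_\infty(\mathbb Z)$ form a relatively weakly compact set, then $h=h_1+h_2$, where $h_1$ is a uniform limit of trigonometric polynomials and $\frac1N\sum_{k=0}^{N-1}|h_2(k)|\to0$.*

**Lemma 5.** [17] *If $p$ is not an even integer, a finite symmetric Borel measure $\sigma$ on the Euclidean sphere of $\mathbb R^N$ is determined by the function $c\mapsto\int|\langle c,\zeta\rangle|^p\,d\sigma(\zeta)$.*

A *Banach limit* is a positive, shift invariant functional $\Lambda$ on $\ell_\infty$ with $\Lambda(1)=1$.

**Lemma 6.** *Let $\{t_n\}$ satisfy* (a), *and put $\pi_{N,n}=t_n\prod_{l=n+1}^N(1-t_l)$ for $1\le n\le N$. Every weak\* cluster point of the functionals $h\mapsto\sum_{n\le N}\pi_{N,n}h_n$ is a Banach limit. If $t_n=c/(\lambda n+1)$ with $c,\lambda>0$, these Banach limits agree with the Cesàro limit whenever the latter exists.*

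We say that these Banach limits are *generated by* $\{t_n\}$.

*Proof.* We have $\sum_n\pi_{N,n}=1-\prod_{n\le N}(1-t_n)\to1$, and $\pi_{N,n}\to0$ for fixed $n$. For $n<N$,
$$|\pi_{N,n}-\pi_{N,n+1}|\le|t_n-t_{n+1}|\prod_{l=n+2}^N(1-t_l)+t_n\pi_{N,n+1}.$$
By (a) and dominated convergence, the sum of the right side over $n<N$ tends to $0$. Also $\pi_{N,N}\to0$. This proves shift invariance.

In the special case, the right side is at most $M\pi_{N,n+1}/n$ for a constant $M$. If $H_n=h_1+\dots+h_n=o(n)$, summation by parts gives
$$\Big|\sum_{n\le N}\pi_{N,n}h_n\Big|\le M\sum_{n<N}\frac{|H_n|}{n}\pi_{N,n+1}+t_N|H_N|\to0.\qquad\square$$

Write $|t|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$. A *Bohr set* is a set
$$B=\{k\in\mathbb Z:\ |(k-k_0)\theta_l|_{\mathbb T}<\delta,\ l=1,\dots,s\}, \tag{2.3}$$
where $k_0\in\mathbb Z$, $\theta_l\in\mathbb R$ and $0<\delta\le\frac12$. Bohr sets have bounded gaps. The *progression* $k_0+d\mathbb Z$ is the case $s=1$, $\theta_1=1/d$, $\delta=1/(2d)$.

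The *upper density* of $D\subset\mathbb N_0$ is $\limsup_L|D\cap[0,L)|/L$. Its *upper Banach density* is $\lim_L\sup_n|D\cap[n,n+L)|/L$.

Let $S$ and $R$ be as in Lemma 3. For each $x\in C$, use a diagonal argument to fix integers $m_l\to\infty$ such that
$$S^{m_l+k}x\rightharpoonup v_k\quad\text{for every }k\in\mathbb Z. \tag{2.4}$$
By Lemma 3, $\frac1N\sum_{k=0}^{N-1}v_k\rightharpoonup Rx$. We say that $D\subset\mathbb N_0$ *samples the orbit of $x$* if
$$Rx\in\overline{\operatorname{conv}}\{v_k:k\in D\}.$$
The next lemma rests on the almost-orbit argument of Miyadera and Kobayasi [15].

**Lemma 7.** *Let $q\in\operatorname{Fix}(S)$ and $x\in C$. For every finitely supported $c\in\mathbb R^{\mathbb Z}$, the limit*
$$\|c\|_*=\lim_{m\to\infty}\Big\|\sum_kc_k(S^{m+k}x-q)\Big\|$$
*exists. It defines a shift invariant seminorm whose associated Banach space $X$ is uniformly convex. Moreover, $\|\sum_kc_k(v_k-q)\|\le\|c\|_*$, with equality if $\dim E<\infty$.*

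*Proof.* Call a bounded sequence $\{\xi_m\}\subset C$, defined for large $m$, an almost-orbit if $\sup_{h\ge0}\|\xi_{m+h}-S^h\xi_m\|\to0$. For two almost-orbits,
$$\|\xi_{m+h}-\zeta_{m+h}\|\le\|\xi_m-\zeta_m\|+o(1)$$
uniformly in $h$. Hence $\Delta=\lim_m\|\xi_m-\zeta_m\|$ exists.

Let $\eta_m=t\xi_m+(1-t)\zeta_m$ with $0<t<1$. Uniformly in $h$,
$$\|S^h\eta_m-\xi_{m+h}\|\le(1-t)\Delta+o(1),\qquad\|S^h\eta_m-\zeta_{m+h}\|\le t\Delta+o(1).$$
Uniform convexity gives $\sup_h\|S^h\eta_m-\eta_{m+h}\|\to0$. Thus the almost-orbits form a convex set.

This set contains the shifted orbits of $x$ and the constant sequence $q$. So the sum defining $\|c\|_*$ is a multiple of a difference of almost-orbits, and the limit exists. Shift invariance is then immediate, and uniform convexity passes to the limit. The last assertion follows from (2.4). $\square$

**Lemma 8.** *Let $x\in C$ and $D\subset\mathbb N_0$.*

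(i) *There is a countable family of Bohr sets, independent of $D$, such that $D$ samples the orbit of $x$ whenever it meets each of them in a set of positive upper density.*

(ii) *If $E=\ell_p$ and $p$ is not an even integer, the family of all progressions has this property.*

(iii) *If $\dim E=d$, $\operatorname{Fix}(S)$ is not a singleton, and $\mathbb N_0\setminus D$ has upper density less than $1/d$, then $D$ samples the orbit of $x$.*

*Proof.* (i) Let $Y$ be the closed span of the vectors $v_k-Rx$. It is separable and reflexive, so there is a countable set $\mathcal F\subset E^*$ whose restrictions are dense in $Y^*$.

For $\varphi\in\mathcal F$ put $h(k)=\langle v_k-Rx,\varphi\rangle$. By Lemma 7, $h$ is a constant plus $\langle U^kV,\psi\rangle$, where $U$ is the surjective isometry of $X$ induced by the shift, $V\in X$ and $\psi\in X^*$. The translates of the latter sequence lie in the image of a ball of $X^*$ under a bounded linear map into $\ell_\infty(\mathbb Z)$. Since $X$ is reflexive, Lemma 4 gives $h=h_1+h_2$. The mean of $h$ is zero, and hence so is that of $h_1$. Therefore $\{k:h_1(k)<1\}$ is nonempty and contains a Bohr set $B_\varphi$.

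If $D$ does not sample the orbit, separation yields $\varphi\in\mathcal F$ with $h\ge2$ on $D$. Then $h_2>1$ on $D\cap B_\varphi$, so this set has density zero.

(ii) Fix $q\in\operatorname{Fix}(S)$ and a coordinate of $\ell_p$, and let $\xi(k)$ be that coordinate of $v_k-q$. We claim that $\xi$ is periodic or belongs to $\ell_p(\mathbb Z)$. Assume $\xi\ne0$ and put $\xi_t=\xi(\cdot+t)$. If two distinct translates are proportional, comparison of their supremum norms shows that the factor is $\pm1$, so $\xi$ is periodic.

Otherwise, fix $N$. Choose a finite set $K\ni0$ on which the $\xi_t$, $|t|\le N$, are pairwise linearly independent. For $c\in\mathbb R^K$ and each such $t$,
$$\|c\|_*^p=\lim_l\Big\|\sum_{k\in K}c_k(S^{m_l+t+k}x-q)\Big\|_p^p=|\langle c,\xi_t|_K\rangle|^p+\int|\langle c,\zeta\rangle|^p\,d\sigma_t(\zeta).$$
Here the first term comes from the chosen coordinate. The other coordinates define positive symmetric measures of bounded mass on the sphere of $\mathbb R^K$, and $\sigma_t$ is a weak\* cluster point of these measures.

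By Lemma 5, $\|\cdot\|_*^p$ has only one symmetric representing measure. This measure therefore dominates, for each $t$, the pair of atoms representing $|\langle c,\xi_t|_K\rangle|^p$. These pairs are disjoint, so
$$\sum_{|t|\le N}|\langle c,\xi_t|_K\rangle|^p\le\|c\|_*^p.$$
Taking for $c$ the unit vector at $0$ gives $\sum_{|t|\le N}|\xi(t)|^p\le\|x-q\|^p$. This proves the claim.

In (i) we may now choose $\mathcal F$ to consist of finitely supported functionals. Then $h_1$ can be taken periodic, and $B_\varphi$ can be taken to be a progression.

(iii) Choose $q\in\operatorname{Fix}(S)$ with $q\ne Rx$. By Lemma 7, $U(v_k-q)=v_{k+1}-q$ defines a linear isometry on the span of these vectors. It fixes their Cesàro limit $Rx-q\ne0$, whereas its Cesàro means tend to zero on $Y$. Hence $\dim Y\le d-1$.

Given $\varepsilon>0$, Carathéodory's theorem provides $k_1,\dots,k_d\ge0$ and a convex combination of $v_{k_1},\dots,v_{k_d}$ within $\varepsilon$ of $Rx$. Applying $U^t$, we see that the same holds for $v_{k_1+t},\dots,v_{k_d+t}$. By the density assumption, all $d$ indices lie in $D$ for some $t\ge0$. $\square$

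Finally, let $\mathcal I$ be a nonempty finite or countable index set. A *weight matrix* is a family $w_{n,i}\ge0$, $n\ge1$, $i\in\mathcal I$, with $\sum_iw_{n,i}=1$. Put $w_{n,i}=0$ for $n\le0$, and
$$\omega_i^{(n)}=(w_{n,i},w_{n-1,i},w_{n-2,i},\dots)\in\Omega=[0,1]^{\mathbb N_0}.$$
The cluster points of $\{\omega_i^{(n)}\}_n$ are the *limit patterns* of column $i$. For $\omega\in\Omega$ let $D(\omega)=\{k:\omega_k>0\}$. A Banach limit $\Lambda$ defines a probability measure $\mu_{i,\Lambda}$ on $\Omega$ by
$$\int h\,d\mu_{i,\Lambda}=\Lambda\big(h(\omega_i^{(n)})\big),\qquad h\in C(\Omega).$$
This measure is carried by the compact set of limit patterns, since the distance from $\omega_i^{(n)}$ to that set tends to zero.

**Lemma 9.** *Let $\mathcal B$ be the family of all Bohr sets, the family of all progressions, or $\{\mathbb Z\}$. If the weights are active along each member of $\mathcal B$, then $D(\omega)\cap B$ has positive upper density for every limit pattern $\omega$ and every $B\in\mathcal B$.*

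*Proof.* Let $\omega=\lim_m\omega_i^{(n_m)}$ and let $B$ be as in (2.3). Passing to a subsequence, assume $|(n_m-n_1)\theta_l|_{\mathbb T}<\delta/2$ for all $m$ and $l$. The set
$$B'=\{n:\ |(n-n_1+k_0)\theta_l|_{\mathbb T}<\delta/2,\ l=1,\dots,s\}$$
belongs to $\mathcal B$, and $n_m-B'\subset B$. Apply (1.2) to $B'$ and let $m\to\infty$. We obtain $L$ and $\eta>0$ such that $\sum_{k\in B\cap[t,t+L)}\omega_k\ge\eta$ for all $t\ge0$. $\square$

## 3 Main Results

The data in (1.1) are called *admissible* if the following conditions hold.

1. Each $A_i$, $i\in\mathcal I$, is accretive and satisfies (2.2).
2. The mappings $S_n:C\to C$ are nonexpansive and converge pointwise to $S$, with $\operatorname{Fix}(S)=\bigcap_n\operatorname{Fix}(S_n)$.
3. The set $F=\operatorname{Fix}(S)\cap\bigcap_iA_i^{-1}(0)$ is nonempty.
4. $f:C\to C$ is a contraction with constant $\kappa<1$, and $r:=\inf_nr_n>0$.
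5. $e_n\in E$, $\sum_n\|e_n\|<\infty$, and all $x_n$ lie in $C$. Given $x_1\in C$, the last requirement is automatic if $e_n=0$ or $C=E$.

Step 1 below shows that the sunny nonexpansive retraction $Q_F:C\to F$ exists. Let $x^*$ be the unique fixed point of the contraction $Q_Ff$. A weight matrix is *regular in $E$* if $x_n\to x^*$ in norm for all admissible data in $E$, including all choices of $C$, and all $\{a_n\}$ satisfying (a).

**Theorem 1.** *A weight matrix that is active along every Bohr set is regular in every uniformly convex and uniformly smooth space $E$.*

*The converse holds if $E$ contains every finite-dimensional Euclidean space isometrically. In particular, it holds in infinite-dimensional Hilbert spaces, in $L_p[0,1]$, and in $\ell_p$ when $p$ is an even integer.*

**Theorem 2.** *Let $p\in(1,\infty)$ not be an even integer. A weight matrix is regular in $\ell_p$ if and only if it is active along every progression.*

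**Theorem 3.** *Let $E$ be strictly convex and smooth, of finite dimension $d$. Suppose that for each $i$ there is $\eta_i>0$ such that $\{n:w_{n,i}<\eta_i\}$ has upper Banach density less than $1/d$. Then the weight matrix is regular in $E$. In $\ell_p^d$ this conclusion can fail, already for two operators, if density equal to $1/d$ is allowed.*

We deduce these theorems from two propositions.

**Proposition 1.** *Let the data be admissible and let $\{a_n\}$ satisfy* (a). *Suppose that one of the following holds:*

- *$\operatorname{Fix}(S)$ is a singleton;*
- *for every Banach limit $\Lambda$ generated by $\{(1-\kappa)a_n\}$, every $i$ and every $x\in C$, the set $D(\omega)$ samples the orbit of $x$ for $\mu_{i,\Lambda}$-almost every $\omega$.*

*Then $x_n\to x^*$ strongly.*

*Proof.* **Step 1.** We construct a nonexpansive mapping with fixed point set $F$, using only admissibility. Write $J_i=J_r^{A_i}$, choose $c_i>0$ with $\sum_ic_i=1$, and put
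$$T=\sum_ic_iRJ_iR.$$
Every $RJ_iR$ fixes $F$. Conversely, if $y=RJ_iRy$, then $y\in\operatorname{Fix}(S)$ and $\|y-q\|\le\|J_iy-q\|$ for $q\in F$. Lemma 1(ii) gives $J_iy=y$. By Lemma 2, $\operatorname{Fix}(T)=F$ and $Q_F$ exists.

**Step 2.** We reduce the assertion to an inequality for Banach limits. Put
$$u=f(x^*),\qquad t_n=(1-\kappa)a_n,\qquad y_n=\sum_iw_{n,i}S_nJ_{r_n}^{A_i}x_n.$$
Since $\|y_n-x^*\|\le\|x_n-x^*\|$,
$$\|x_{n+1}-x^*\|\le(1-t_n)\|x_n-x^*\|+a_n\|u-x^*\|+\|e_n\|.$$
Hence $\{x_n\}$ is bounded, and $x_{n+1}-y_n\to0$.

Set $s_n=\|x_n-x^*\|^2$ and $b_n=\langle u-x^*,j(x_n-x^*)\rangle$. By (2.1), for a constant $M$,
$$\begin{aligned}s_{n+1}&\le\|(1-a_n)(y_n-x^*)+a_n(f(x_n)-u)\|^2+2a_nb_{n+1}+M\|e_n\|\\&\le(1-t_n)s_n+\frac{2t_n}{1-\kappa}b_{n+1}+M\|e_n\|.\end{aligned}$$
Iterating, we get
$$s_{N+1}\le\frac2{1-\kappa}\sum_{n\le N}\pi_{N,n}b_{n+1}+o(1).$$
By Lemma 6, it suffices to prove $\Lambda(b_n)\le0$ for each $\Lambda$ generated by $\{t_n\}$.

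Fix such a $\Lambda$. Call a bounded nonnegative sequence *negligible* if $\Lambda$ vanishes on it. Shifts and finite sums of negligible sequences are negligible. Below, $\delta_n$ denotes a negligible sequence that may change from line to line. Define the continuous convex function
$$\Phi(y)=\Lambda(\|x_n-y\|^2),\qquad y\in C.$$

**Step 3.** We show that $\Phi(Ry)\le\Phi(y)$ for all $y\in C$. Let $\rho_n=\sum_iw_{n,i}\|x_n-J_{r_n}^{A_i}x_n\|$. Lemma 1(ii) and Jensen's inequality give
$$g(\rho_n)\le s_n-\|y_n-x^*\|^2=s_n-s_{n+1}+o(1).$$
Thus $g(\rho_n)$ is negligible, and so is $\rho_n$. For fixed $y\in C$,
$$\|x_{n+1}-Sy\|\le\|x_n-y\|+\rho_n+\|x_{n+1}-y_n\|+\|S_ny-Sy\|.$$
Consequently, for fixed $y$ and $l\geq 0$, and all $n>l$,
$$\|x_n-S^ly\|\le\|x_{n-l}-y\|+\delta_n. \tag{3.1}$$
It follows that $\Phi(S^ly)\le\Phi(y)$. Since $Ry$ lies in the closed convex hull of the orbit, $\Phi(Ry)\le\Phi(y)$.

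If $y=z\in\operatorname{Fix}(S)$, the right side of (3.1) minus the left side is nonnegative and is annihilated by $\Lambda$. Therefore
$$\big|\|x_n-z\|-\|x_{n-l}-z\|\big|\quad\text{is negligible.} \tag{3.2}$$

**Step 4.** We show that
$$\Phi(RJ_iz)\le\Phi(z)\qquad\text{for }z\in\operatorname{Fix}(S)\text{ and }i\in\mathcal I. \tag{3.3}$$
This is trivial if $\operatorname{Fix}(S)$ is a singleton. Otherwise put $x=J_iz$. If $w_{n,i}>\eta>0$, then Lemma 1(i) yields
$$\|x_n-x\|\le\|x_n-J_ix_n\|+\|x_n-z\|\le\|x_n-z\|+2\rho_n/\eta.$$
Together with (3.1) and (3.2), this shows that for fixed $l$ and $\eta$,
$$w_{n-l,i}>\eta\quad\Longrightarrow\quad\|x_n-S^lx\|\le\|x_n-z\|+\delta_n. \tag{3.4}$$

Let $v_k$ be given by (2.4), and fix $\varepsilon>0$. Let $O_L$ be the set of $\omega\in\Omega$ for which
$$\operatorname{conv}\{v_k:\ 0\le k\le L,\ \omega_k>1/L\}$$
contains a point at distance less than $\varepsilon$ from $Rx$. These sets are open and increasing, and by hypothesis their union has full measure. Choose $L$ with $\mu_{i,\Lambda}(O_L)>1-\varepsilon$.

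We next compare $v_k$ with actual points of the orbit. Put
$$\gamma_n(m)=\sum_{k=0}^L\big(\|x_n-v_k\|-\|x_n-S^{m+k}x\|\big)^+.$$
For every ultrafilter $\mathcal U$ on $\mathbb N$, the function $y\mapsto\lim_{n,\mathcal U}\|x_n-y\|$ is convex and continuous, hence weakly lower semicontinuous. So $\lim_{n,\mathcal U}\gamma_n(m_l)\to0$ as $l\to\infty$. Now $\Lambda$ is integration against a probability measure on the space $\beta\mathbb N$ of ultrafilters. By dominated convergence, we can fix $m$ with $\Lambda(\gamma_n(m))<\varepsilon$.

Let $G=\{n:\omega_i^{(n-m)}\in O_L\}$. Since $O_L$ is open and $\Lambda$ is shift invariant,
$$\Lambda(1_G)\ge\mu_{i,\Lambda}(O_L)>1-\varepsilon.$$
For $n\in G$, the point $Rx$ is within $\varepsilon$ of a convex combination of those $v_k$, $0\le k\le L$, for which $w_{n-m-k,i}>1/L$. Applying (3.4) to the finitely many values $l=m+k$, we obtain
$$\|x_n-Rx\|\le\|x_n-z\|+\varepsilon+\gamma_n(m)+\delta_n,\qquad n\in G.$$
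Using the triangle inequality outside $G$, we conclude that
$$\Lambda\big((\|x_n-Rx\|-\|x_n-z\|)^+\big)\le2\varepsilon+\varepsilon\|Rx-z\|.$$
As $\varepsilon$ is arbitrary, (3.3) follows.

**Step 5.** We show that $\Lambda(b_n)\le0$. Steps 3 and 4, with the convexity of $\Phi$, give $\Phi(Ty)\le\Phi(y)$ for all $y\in C$.

Following [23], let $z_t=tu+(1-t)Tz_t$. Then $z_t-Tz_t=\frac t{1-t}(u-z_t)$, so (2.1) gives
$$\|x_n-Tz_t\|^2\ge\|x_n-z_t\|^2+\frac{2t}{1-t}\langle u-z_t,j(x_n-z_t)\rangle.$$
Hence $\Lambda(\langle u-z_t,j(x_n-z_t)\rangle)\le0$. By Lemma 2(ii), $z_t\to Q_Fu=x^*$. The uniform continuity of $j$ on bounded sets now gives $\Lambda(b_n)\le0$. $\square$

**Proposition 2.** *Fix $i\in\mathcal I$ and a Bohr set $B$. There are admissible data in a finite-dimensional Euclidean space, with all operators $1$-inverse strongly accretive, having the following property. For any weight matrix and any $\{a_n\}\subset(0,1)$, if there are finite intervals $I_m\subset\mathbb N$ with*
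$$\sum_{n\in I_m}a_n\to\infty,\qquad\sum_{n\in I_m\cap B}w_{n,i}\to0, \tag{3.5}$$
*then $\limsup_n\operatorname{dist}(x_n,F)>0$ for every starting point.*

*If $B=k_0+d\mathbb Z$, the space can be taken to be $\mathbb R^d$, and the data are then admissible in every $\ell_p^d$ as well.*

*Proof.* We first find a real trigonometric polynomial $h$ such that
$$h\text{ has mean }1,\qquad h(n)\le0\ \text{ for }n\notin B. \tag{3.6}$$
With $B$ as in (2.3), put $P(n)=\prod_l\cos^2(\pi(n-k_0)\theta_l)$. Outside $B$ we have $P\le\gamma:=\cos^2(\pi\delta)<1$. For $\gamma<\gamma'<1$, the set $\{P>\gamma'\}$ contains a Bohr set. Hence the mean of $P^N$ is at least $c(\gamma')^N$, with $c>0$ independent of $N$. For large $N$, a positive multiple of $P^N-\gamma^N$ satisfies (3.6).

Write
$$h(n)=1+\sum_{l=1}^{s'}(b_l\cos2\pi n\beta_l+c_l\sin2\pi n\beta_l),\qquad\beta_l\notin\mathbb Z.$$
On $\mathbb R\oplus(\mathbb R^2)^{s'}$, let $S$ fix the first coordinate and rotate the $l$-th plane through $2\pi\beta_l$. Put
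$$u=(1,0,\dots,0),\qquad z=(1,(1,0),\dots,(1,0)),\qquad\nu=(1,(b_1,c_1),\dots,(b_{s'},c_{s'})).$$
Then $\langle\nu,S^nz\rangle=h(n)$, and so
$$\operatorname{Fix}(S)=\mathbb Ru,\quad\langle u,z\rangle=\langle u,\nu\rangle=1,\quad\langle\nu,S^nz\rangle\le0\ \ (n\notin B). \tag{3.7}$$
If $B=k_0+d\mathbb Z$, we obtain (3.7) in $\mathbb R^{\mathbb Z/d\mathbb Z}$ instead. Take the cyclic shift for $S$, let $u=(1,\dots,1)$, and let $z$ and $\nu$ be the unit vectors at $0$ and $k_0$.

In both cases let $C$ be the whole space, $S_n=S$, $f\equiv u$, $r_n=\frac12$ and $e_n=0$. Let
$$A_ix=\langle x,\nu\rangle^+\,\nu/\|\nu\|^2,$$
and let all the other operators be zero. The operator $A_i$ is the identity minus the projection onto a half-space. It is therefore $1$-inverse strongly accretive, and $J_{1/2}^{A_i}=I-\frac13A_i$. Also $F=\{tu:t\le0\}$. In the progression case, $S$ is an isometry and $A_i$ is accretive for every $\ell_p$ norm.

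The iterates are bounded. Put $\tau_n=\langle x_n,S^nz\rangle$. By (3.7), for a constant $M$,
$$\begin{aligned}\tau_{n+1}&=a_n+(1-a_n)\big(\tau_n-\tfrac13w_{n,i}\langle A_ix_n,S^nz\rangle\big)\\&\ge a_n+(1-a_n)\tau_n-Mw_{n,i}1_B(n).\end{aligned}$$
Iterating over $I_m$ and using (3.5), we obtain $\limsup_n\tau_n\ge1$. Since $\langle y,S^nz\rangle\le0$ for $y\in F$, we have $\operatorname{dist}(x_n,F)\ge\tau_n/\|z\|$. $\square$

*Proof of Theorems 1 and 2.* Sufficiency follows from Lemma 9, Lemma 8(i) or (ii), and Proposition 1.

Conversely, suppose that (1.2) fails for some $i$ and $B$ and every $L$. Choose successive disjoint intervals $I_m$ of length $4^m$ with $\sum_{n\in I_m\cap B}w_{n,i}\le1/m$. Put $a_n=2^{-m}$ for $\max I_{m-1}<n\le\max I_m$, where $\max I_0=0$. This nonincreasing sequence satisfies (a) and (3.5).

Now apply Proposition 2, taking for $C$ an isometric copy in $E$ of the Euclidean space or of $\ell_p^d$, respectively. Euclidean spaces embed isometrically in $L_p[0,1]$ by means of Gaussian variables, and in $\ell_p$ for even $p$ by Hilbert's identities [13]. $\square$

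*Proof of Theorem 3.* For each limit pattern $\omega$ of column $i$, the set $\{k:\omega_k<\eta_i\}$ has upper density less than $1/d$. Lemma 8(iii) and Proposition 1 give regularity.

For sharpness, let $(w_{n,1},w_{n,2})$ be $(0,1)$ when $d$ divides $n$, and $(\frac12,\frac12)$ otherwise. Proposition 2 applies with $i=1$ and $B=d\mathbb Z$, for every $\{a_n\}$ satisfying (a). $\square$

Since Bohr sets have bounded gaps, Theorem 1 has the following consequence.

**Corollary 1.** *If $\liminf_nw_{n,i}>0$ for each $i$, then the weight matrix is regular in $E$.*

*Remark 1.* Corollary 1 contains [18, Theorem 1], read with vector errors, iterates in $C$, and (2.2) for each operator. It needs neither weak continuity of $j$, $2$-uniform smoothness, inverse strong accretivity, nor summable variation of $\{S_n\}$ and $\{r_n\}$. It also closes a gap: estimate (3.4) and Step 4.2 of [18] treat the vectors $S_nJ_{r_n}^{A_i}x_n$ as if they did not depend on $i$.

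The next corollary shows that the arithmetic conditions come entirely from undamped motion of $S$.

**Corollary 2.** *Restrict the admissible data to those for which $S^{m+1}x-S^mx\to0$ for all $x\in C$. In any $E\ne\{0\}$, we have $x_n\to x^*$ for all such data and all $\{a_n\}$ satisfying* (a) *if and only if the weights are active along $\mathbb Z$.*

*Proof.* All the $v_k$ now equal $Rx$, so every nonempty set samples every orbit. Lemma 9 and Proposition 1 give sufficiency. Necessity follows as above from the case $d=1$ of Proposition 2, in which $S=I$. $\square$

Regularity involves all sequences satisfying (a). For one prescribed sequence $\{a_n\}$ and arbitrary weights, we do not claim that (1.2) is necessary. For two broad classes of weights, however, we can give an exact answer. Consider the following properties.

**(C)** For the prescribed $\{a_n\}$, we have $x_n\to x^*$ for all admissible data in all uniformly convex and uniformly smooth spaces.

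**(D)** For each $i$, the set $\{n\ge1:w_{n,i}>0\}$ meets every Bohr set.

Under (a), Proposition 2 shows that (C) always implies (D).

**Corollary 3.** *If every column is a uniformly recurrent point of the shift on $[0,1]^{\mathbb N}$, then* (C) *and* (D) *are equivalent for each $\{a_n\}$ satisfying* (a).

*Proof.* A uniformly recurrent point remains uniformly recurrent when paired with any point of a rotation on a torus [10, Chapter 1]. So if $w_{n_0,i}>0$ for some $n_0\in B$, the set $\{n\in B:w_{n,i}>w_{n_0,i}/2\}$ has bounded gaps in $\mathbb N$. Thus (D) implies the hypothesis of Theorem 1. $\square$

**Theorem 4.** *Let the rows of the weight matrix form a stationary ergodic random sequence, and let $a_n=1/(\lambda n+1)$ with $\lambda>0$. Then either* (C) *and* (D) *both hold almost surely, or both fail almost surely. They hold if the sequence is weakly mixing and $\mathbb P(w_{1,i}>0)>0$ for each $i$.*

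*Proof.* In this proof, extend the sequence to a stationary sequence indexed by $\mathbb Z$. Let $\mu_i$ be the law of $(w_{-k,i})_{k\ge0}$.

Suppose first that, for each $i$ and each Bohr set $B$, the set $D(\omega)\cap B$ has positive upper density for $\mu_i$-almost every $\omega$. Apply Birkhoff's theorem to a countable dense subset of $C(\Omega)$ consisting of functions of finitely many coordinates. By Lemma 6, outside a null set independent of the data, $\mu_{i,\Lambda}=\mu_i$ for all $i$ and all the Banach limits in Proposition 1. Lemma 8(i) and that proposition give (C), and hence (D).

Otherwise, there are $i$ and $B$ as in (2.3) such that $\{k\in B\cap\mathbb N_0:w_{-k,i}>0\}$ has density zero with positive probability. Let $G$ be the closure of $\mathbb Z\theta$ in $\mathbb T^s$, where $\theta=(\theta_1,\dots,\theta_s)$. Let $\zeta$ be Haar distributed on $G$ and independent of the weights. Let $\chi_n$ be the indicator of the event
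$$w_{n,i}>0,\qquad|\zeta_l+(n+k_0)\theta_l|_{\mathbb T}<\delta/2\quad(l=1,\dots,s).$$
The sequence $\{\chi_n\}$ is stationary. When all $|\zeta_l|_{\mathbb T}<\delta/2$, the equality $\chi_{-k}=1$ forces $k\in B$. Thus the averages of $\chi_{-k}$ tend to zero with positive probability.

Their limit is the conditional expectation of $\chi_0$ given the invariant events of the product system. On the invariant event where it vanishes, almost surely $\chi_n=0$ for all $n$. Hence, with positive probability, $\{n\in\mathbb Z:w_{n,i}>0\}$ misses a Bohr set with frequency vector $\theta$ and rational radius. This last event is measurable and shift invariant, so it has probability one. Then (D) fails almost surely, and so does (C).

If the sequence is weakly mixing, its product with the rotation on $G$ is ergodic. The averages then tend to $\mathbb E\chi_0>0$, which excludes the second case. $\square$

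## 4 Examples

In Examples 1 and 2, only one resolvent is evaluated at each step: $w_{n,i}=1$ for $i=i(n)$, and $w_{n,i}=0$ otherwise.

*Example 1.* Let $\mathcal I=\mathbb N$ and let $\theta$ be irrational. Define $i(n)=i$ when the fractional part of $n^2\theta$ lies in $[2^{-i},2^{1-i})$. This schedule is regular in every uniformly convex and uniformly smooth space.

To see this, fix $i$ and $B$, and take $h$ from (3.6). Let $\varphi:\mathbb T\to[0,1]$ be continuous, nonzero and supported in that interval. For each integer $l\ne0$, van der Corput's inequality shows that the averages of $e^{2\pi\sqrt{-1}(l\theta k^2+\beta k)}$ over $[n,n+L)$ tend to zero as $L\to\infty$, uniformly in $n$ and $\beta$. Therefore
$$\frac1L\sum_{k=n}^{n+L-1}\varphi(k^2\theta)h(k)\to\int_{\mathbb T}\varphi>0$$
uniformly in $n$. Each summand is at most $\|h\|_\infty w_{k,i}1_B(k)$, which gives (1.2).

Now replace $n^2\theta$ by $n\theta$. Rotation by $d\theta$ is minimal for every $d\ge1$, so the weights are active along every progression. However, the first column vanishes on a Bohr set with frequency $\theta$. By Theorems 1 and 2, this schedule is regular in $\ell_p$ exactly when $p$ is not an even integer, and it is regular in no $L_p[0,1]$.

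*Example 2.* For two operators, alternating control violates (D). Consider instead the Thue–Morse control: $i(n)=1$ if the binary digit sum $s_2(n)$ is odd, and $i(n)=2$ otherwise.

On an aligned dyadic block of length $2^m$, the mean of $(-1)^{s_2(k)}e^{2\pi\sqrt{-1}\beta k}$ has modulus $\prod_{l=0}^{m-1}|\sin(2^l\pi\beta)|$. This tends to zero uniformly in $\beta$, because $\max_t|\sin t\sin2t|<1$. For $h$ as in (3.6), the means of $w_{k,i}h(k)$ over these blocks therefore tend uniformly to $\frac12$. Every interval of length $2^{m+1}$ contains such a block, so (1.2) holds for every Bohr set. Hence the Thue–Morse control is regular in every $E$.

*Example 3.* In $\mathbb R^2$ take
$$S_n(s,t)=(t,s),\qquad A_1(s,t)=(s^+,0),\qquad A_2=0,$$
with $f\equiv x_1=(1,1)$, $r_n=1$, $e_n=0$ and $a_n=1/(n+1)$. Then $x^*=0$. If $nx_n=(s,t)$, then
$$(n+1)x_{n+1}=\big(1+t,\ 1+(1-\tfrac12w_{n,1})s\big).$$
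Table 1 is computed from this recursion.

**Table 1.** The largest coordinate of $x_n$.

| $n$ | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|
| Constant weights $(\frac12,\frac12)$ | 1 | 0.875 | 0.684 | 0.450 | 0.247 |
| Thue–Morse control | 1 | 0.875 | 0.688 | 0.398 | 0.223 |
| Alternating control | 1 | 1 | 1 | 1 | 1 |

All three choices give each operator average weight $\frac12$. Under alternating control, $A_1$ always meets the same one of the two exchanged coordinates, and the other remains equal to $1$ for every $n$.
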